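# Percolation drift in martingale posteriors for density-based clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior over clusterings can be built by resampling a trained density and clustering every draw. The resampled parameter is a martingale, so it is centred at its trained value. We ask whether the resampled clustering is likewise centred at the trained clustering, and show that it is not. For undersmoothed histograms, score-based resampling moves the merge levels of the cluster tree by a deterministic amount, which we identify in terms of a percolation threshold. In dimension three or more, this drift joins clusters and dominates the posterior spread. At every learning rate, credible intervals for a merge level then miss both the truth and the trained estimate, even when the posterior for the density is asymptotically exactly calibrated. For path-connected clusters in the plane the drift vanishes, but co-clustering probabilities become asymptotically non-random. We also prove zero coverage for smooth kernel estimators, and show that one posterior draw suffices to remove the drift for histograms.

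## 1 Introduction

Density-based clustering defines clusters as the connected components of the upper-level sets of a density. Any posterior for the density therefore induces a posterior for the clustering. Buch, Dewaskar and Dunson (2024) develop this idea for Bayesian density models. Bariletto and Walker (2026) make it scalable by using a martingale posterior distribution (MPD; Fong, Holmes and Walker, 2023) driven by score updates, and Li and Wade (2026) extend the MPD approach to clusterings with noise points. The theory in these papers derives consistency of the clustering from sup-norm contraction of the density.

Consistency concerns levels at which the clustering is eventually obvious. The posterior is most needed at levels close to one where two clusters merge, and there its draws are read as fluctuations around the trained clustering. We ask whether that reading is correct. *Does predictive resampling itself move the clustering?*

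It does, for a geometric reason. To join two clusters, a draw needs only one path across the valley between them, and this path can steer through places where the noise is positive. Percolation theory says how much it gains. A posterior draw carries both sampling noise and resampling noise, so it gains more than the trained estimate. Our main result is that, on the square-root scale and uniformly over the cluster tree,

$$\text{resampled merge level}=\text{true merge level}+\Phi^{-1}(1-q_c)\sqrt{1+\tau^2}\,\sigma_n+o_P(\sigma_n).$$

Here $\sigma_n$ is the pointwise standard error, $\tau\sigma_n$ is the pointwise posterior standard deviation, and $q_c$ is the site percolation threshold of the graph used for clustering. The trained estimate is the case $\tau=0$. No assumption is made on the shape of the clusters or on the critical points of the density.

The standard bound on the error of a merge level is the sup-norm error of the density (Eldridge, Belkin and Wang, 2015), here of order $\sigma_n\sqrt{\log n}$. Sup-norm control also underlies the rates of Steinwart (2015) and Wang, Lu and Rinaldo (2019), and the confidence sets of Kim et al. (2016). We replace this bound by an exact first-order term. Fong and Yiu (2024) prove Bernstein–von Mises results for MPDs of fixed dimension, and in nonparametric problems undersmoothing is a familiar way to obtain coverage (Knapik, van der Vaart and van Zanten, 2011). For clustering, we find that undersmoothing is what produces the failure.

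Percolation entered cluster analysis through the work of Hartigan (1981) and Penrose (1995) on single linkage. That resampling can compound the bias of a nonlinear functional is known from the problem of regions (Efron and Tibshirani, 1998). To our knowledge, neither line of work identifies the drift of a resampled cluster tree or its effect on coverage.

Section 2 describes the posterior and shows that it is calibrated for the density. Section 3 states the main results. Section 4 gives a correction and treats kernel estimators, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2 Methodology

Let $X_{1:n}$ be i.i.d. with density $f_*$ on $\mathcal X=[0,1)^p$, where $p\ge2$. Partition $\mathcal X$ into bins $B_v=h(v+[0,1)^p)$ with centres $x_v$, where $1/h\in\mathbb N$. Put
$$g_*=\sqrt{f_*},\qquad \sigma_n=\frac1{2\sqrt{nh^p}}.$$

**Assumption 1.** The density $f_*$ is bounded away from zero and is $\beta$-Hölder on $[0,1]^p$ for some $\beta\in(0,2]$. For $\beta>1$ this means that its gradient is $(\beta-1)$-Hölder. Moreover, $h\asymp n^{-a}$ with $1/(2\beta+p)<a<1/p$.

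The condition on $a$ says that the standard error $\sigma_n$ vanishes and dominates the bias $h^\beta$ at the bin centres. For $\beta>1$ it includes the classical bin width $n^{-1/(p+2)}$.

The symbols $o_P$ and $O_P$, and the phrase "with high probability" (w.h.p.), refer to the joint law of the data and the resampling. By Markov's inequality, an event that holds w.h.p. has posterior probability tending to one in probability.

### 2.1 Density uncertainty

Consider the model
$$f_\theta(x)=\frac{\theta_v^2}{h^p\|\theta\|^2},\qquad x\in B_v.$$
If $n_v$ observations fall in $B_v$, the parameter $\theta_0=(\sqrt{n_v/n})_v$ maximizes the likelihood, and $\hat f=f_{\theta_0}$ is the usual histogram. We run the scheme of Bariletto and Walker (2026) without modification:
$$Y_k\sim f_{\theta_{k-1}},\qquad \theta_k=\theta_{k-1}+\eta_k\nabla_\theta\log f_{\theta_{k-1}}(Y_k),\qquad \eta_k=\frac{\eta_0}{n+k-1}\quad(k\ge1).$$
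The learning rate $\eta_0>0$ is fixed. We stop after $N\in\{0,1,\ldots,\infty\}$ steps, where $N$ may depend on $n$. Write $f=f_{\theta_N}$ for the draw and $\Pi_n$ for its law given the data, and set
$$\tau_n^2=16n\sum_{k=1}^N\eta_k^2.$$
For $N=\infty$ we have $\tau_n\to4\eta_0$.

**Theorem 1.** *Under Assumption 1, the limit $\theta_\infty$ exists almost surely. On a suitable probability space there are arrays $Z$ and $Z'$ of i.i.d. standard normal variables, with $Z'$ independent of $(X_{1:n},Z)$, such that uniformly in $v$,*
$$\begin{aligned}\sqrt{\hat f(x_v)}&=g_*(x_v)+\sigma_nZ_v+O_P(\sigma_ne_n),\\ \sqrt{f(x_v)}&=\sqrt{\hat f(x_v)}+\tau_n\sigma_nZ'_v+O_P(\sigma_ne_n),\end{aligned}$$
*where $e_n=h^\beta/\sigma_n+h^{p/2}+\sigma_n^{1/2}\log n$.*

Take $\eta_0=1/4$ and $N=\infty$. The posterior noise then has asymptotically the same law as the sampling noise, and $e_n$ is polynomially small. Hence credible intervals for $f_*(x_v)$, and simultaneous credible bands for $g_*$ over all bin centres, have asymptotically exact coverage. Any failure at the clustering step therefore cannot be blamed on a miscalibrated density posterior.

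### 2.2 Clustering uncertainty

Let $\mathbb G$ be the graph on $\mathbb Z^p$ in which $u\sim v$ when $u-v\in D$. Here $D$ is a fixed finite symmetric set containing the unit coordinate vectors. The clusters of a histogram at level $c$ are the $\mathbb G$-components of its bins of height at least $c$.

**Definition 1.** The *merge level* $S_f(x,y)$ of a histogram $f$ is the largest $c$ at which $x$ and $y$ share a cluster. The true merge level is
$$S_*(x,y)=\sup_\gamma\inf_t f_*(\gamma(t)),$$
with the supremum over continuous paths from $x$ to $y$. We write $m_f=\sqrt{S_f}$ and $m_*=\sqrt{S_*}$.

The co-clustering probability of $x$ and $y$ at level $c$ is thus $\Pi_n(S_f(x,y)\ge c)$.

In site percolation on $\mathbb G$, each vertex is open with probability $q$, independently. Let $q_c$ be the threshold above which an infinite open component exists, and define
$$\kappa=\Phi^{-1}(1-q_c),$$
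where $\Phi$ is the standard normal distribution function. The cubic lattice $\mathbb Z^3$ has threshold below $1/2$ (Campanino and Russo, 1985). Therefore $\kappa>0$ for every $\mathbb G$ when $p\ge3$.

**Example 1 (neighbourhood graphs).** In practice, one joins the observations in the level set that lie within distance $\delta$ of each other. Let $\delta=r_0h$ with $r_0>0$ fixed. The observations are $o(h)$-dense w.h.p., so the components are those given by
$$D=\{w\ne0:\operatorname{dist}([0,1]^p,w+[0,1]^p)<r_0\}.$$
All diagonal neighbours are included, so $\kappa>0$ also for $p=2$ (Russo, 1981; Higuchi, 1982).

**Example 2 (path-connected components).** The closure of $B_u$ meets $B_v$ exactly when $v-u\in\{0,1\}^p$. Exact path-connectedness therefore corresponds to $D=\pm\{0,1\}^p\setminus\{0\}$. For $p=2$ this is the triangular lattice, where $q_c=1/2$ and $\kappa=0$ (Kesten, 1982).

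## 3 Theoretical results

Call a pair $(x,y)$ *interior* if
$$\max_{\partial\mathcal X}g_*<m_*(x,y)<\min\{g_*(x),g_*(y)\}.$$
In words, the two points lie on different branches of the cluster tree, and these branches meet away from the boundary. Let $\mathcal P_n$ be the set of pairs for which both inequalities hold with a margin of $1/\log n$. Every interior pair eventually belongs to $\mathcal P_n$.

**Theorem 2.** *Under Assumption 1, for every $\eta_0>0$ and every choice of $N$,*
$$\sup_{(x,y)\in\mathcal P_n}\Big|m_f(x,y)-m_*(x,y)-\kappa\sigma_n\sqrt{1+\tau_n^2}\Big|=o_P(\sigma_n).$$
*In particular, $m_{\hat f}=m_*+\kappa\sigma_n+o_P(\sigma_n)$ uniformly on $\mathcal P_n$.*

The theorem covers isolated saddles, flat valleys, and the ring-shaped valley between concentric clusters alike. Each density value fluctuates on the scale $\sigma_n$, but on that scale the merge levels do not fluctuate at all. As resampling proceeds, their error follows the deterministic curve
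$$\kappa\sigma_n\sqrt{1+16\eta_0^2N/(n+N)}.$$
The next statement is immediate.

**Corollary 1.** *Let Assumption 1 hold, and suppose $\kappa>0$, as is always the case for $p\ge3$. Take $N=\infty$ and any $\eta_0>0$, and put $\kappa'=\kappa\sqrt{1+16\eta_0^2}$. For every interior pair, the following hold.*

*(a) With probability tending to one, the equal-tailed credible interval for the merge level, at any fixed credibility, lies strictly above both $S_*(x,y)$ and $S_{\hat f}(x,y)$. This remains true if the interval is enlarged about its midpoint by any fixed factor.*

*(b) At the level $c_n=(m_*(x,y)+u\sigma_n)^2$, the co-clustering probability tends in probability to one if $u<\kappa'$, and to zero if $u>\kappa'$.*

For $\kappa<u<\kappa'$, the true density separates $x$ from $y$, the trained estimate separates them too, and the posterior becomes certain that they belong together. A larger learning rate widens this range. A filter that discards spurious components cannot help, because it does not split a component.

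For a sense of scale, take Example 1 with $p=3$ and $r_0\le1$. The numerical estimate $q_c\approx0.098$ (Kurzawski and Malarz, 2012) gives $\kappa\approx1.3$. The calibrated posterior then concentrates about $1.8$ pointwise standard errors above the true merge level.

Path-connected clusters in the plane have no drift, so one might hope that their posterior is calibrated. To examine this, we consider two clusters that meet at a single saddle.

**Definition 2.** Let $f_*$ be $C^2$. An interior pair $(x,y)$ meets at a *simple pass* $z$ if $z$ is a critical point with $f_*(z)=S_*:=S_*(x,y)$ and Hessian eigenvalues $\lambda_1>0>\lambda_2\ge\dots\ge\lambda_p$, and if, for a unit eigenvector $e$ of $\lambda_1$ and all small $\rho_0>0$:

(i) $x$ is joined to $z-\rho_0e$, and $y$ to $z+\rho_0e$, by paths in $\{f_*>S_*\}$;

(ii) for some $\delta_0>0$, every path from $x$ to $y$ in $\{f_*\ge S_*-\delta_0\}$ has a subpath in the closed ball $\bar B(z,\rho_0)$ joining the two boundary hemispheres $\{\pm e\cdot(u-z)>0\}$.

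**Theorem 3.** *Let $p=2$, let $\mathbb G$ be as in Example 2, and take $N=\infty$. Suppose that $f_*$ is $C^2$ and positive on $[0,1]^2$, that $h\asymp n^{-a}$ with $1/6<a<1/4$, and that $(x,y)$ meets at a simple pass. Then, for every $\eta_0>0$ and every deterministic sequence of levels $c_n$,*
$$\operatorname{Var}\big[\Pi_n(S_f(x,y)\ge c_n)\big]\to0,\qquad \mathbb E\,\Pi_n(S_f(x,y)=c_n)\to0.$$

By the second limit, there are levels at which the co-clustering probability is close to $1/2$ on average. By the first, it is then close to $1/2$ for nearly every sample.

Calibration would require $\Pi_n(S_f\ge S_*)$ to be asymptotically uniform on $[0,1]$. Instead, along any subsequence on which its mean tends to some $u$, it converges to the constant $u$. The coverage of the equal-tailed $1-\alpha$ interval then tends to one if $\alpha/2<u<1-\alpha/2$, and to zero if $u\notin[\alpha/2,1-\alpha/2]$.

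## 4 Applications

### 4.1 Correcting the cluster tree

Because the drift is deterministic, it can be measured and reversed. Take one draw $f$ with $N=\infty$ and define
$$\tilde m=m_{\hat f}-\frac{m_f-m_{\hat f}}{\sqrt{1+\tau_n^2}-1}.$$
This is an instance of simulation–extrapolation (Cook and Stefanski, 1994), with the exact extrapolant supplied by Theorem 2. It requires no knowledge of $q_c$. Substituting the two expansions of Theorem 2 gives the following.

**Corollary 2.** *Under Assumption 1, $\sup_{\mathcal P_n}|\tilde m-m_*|=o_P(\sigma_n)$. Hence, for every fixed $\varepsilon>0$, the intervals $\tilde m\pm\varepsilon\sigma_n$ cover $m_*$ simultaneously on $\mathcal P_n$ with probability tending to one.*

At the same resolution, intervals obtained from a sup-norm band have width of order $\sigma_n\sqrt{\log n}$.

### 4.2 Smooth kernel estimators

The loss of coverage is not an artefact of bins or lattices. Let $K$ be a smooth radial kernel supported in the unit ball, with $\int K=1$. It may take negative values. Put $K_b=b^{-p}K(\cdot/b)$, and let $\Pi_n$ now be the law given the data of
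$$f(x)=\frac{\sum_iE_iK_b(x-X_i)}{\sum_iE_i},\qquad E_i\ \text{i.i.d. standard exponential}.$$
This is the kernel-smoothed Bayesian bootstrap, obtained from the MPD with Pólya urn predictives. Define $S_f$ through continuous paths, as for $S_*$.

**Theorem 4.** *Let $p\ge3$, let $f_*$ be $C^2$ and positive on $[0,1]^p$, and let $b\asymp n^{-a}$ with*
$$\frac1{p+4}<a<\frac{p+3}{p^2+7p+4}.$$
*If $(x,y)$ meets at a simple pass with $\lambda_1+\lambda_2>0$, then $\Pi_n(S_f(x,y)>S_*(x,y))\to1$ in probability.*

These bandwidths undersmooth mildly, so credible intervals for $f_*$ at any point of $(0,1)^p$ have exact asymptotic coverage. This includes the pass $z$. The same number $f_*(z)=S_*(x,y)$ is thus covered at the nominal rate when estimated as a density value, and with probability tending to zero when estimated as a merge level. For an equal mixture of two spherical Gaussians with a common variance, the eigenvalue condition says that the means are more than $2\sqrt2$ standard deviations apart.

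## 5 Discussion

Calibration of a density posterior does not pass through level set clustering. This is compatible with the consistency theorems cited in the introduction, since the drift vanishes with $\sigma_n$. It matters at levels within a few standard errors of a merge, which is where a co-clustering probability is supposed to express doubt.

Our results have three main limitations. First, they concern local estimators whose noise dominates their bias, and we prove nothing about normalizing flows. Second, Theorem 4 gives the sign of the error but not its size, under restrictions on the bandwidth and the Hessian that we expect to be technical. Third, the results are asymptotic and require many bins across a valley.

The results do suggest a check that is available for any model: record the merge levels along the resampling chains and look for a trend in $N$. Whether trained flows show such a trend is a natural next question.

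---

# Supplementary Material

## A Proofs

We write $\sigma=\sigma_n$ and $\tau=\tau_n$. The positive constants $c$ and $C$ may change from line to line. Put $\pi_v=\int_{B_v}f_*\asymp h^p$.

### A.1 Proof of Theorem 1

Let $V_k$ be the bin of $Y_k$, and let $q_{k,v}=\theta_{k,v}^2/\|\theta_k\|^2$. The update is
$$\theta_{k,v}-\theta_{k-1,v}=2\eta_k\frac{1\{V_k=v\}-q_{k-1,v}}{\theta_{k-1,v}},\tag{1}$$
and zero coordinates stay at zero. The increment is conditionally centred and orthogonal to $\theta_{k-1}$, so $\|\theta_k\|\ge1$. Its squared norm has conditional mean at most $4\eta_k^2h^{-p}$. Hence $(\theta_k)$ is an $L^2$-bounded martingale and converges, and
$$0\le\|\theta_N\|^2-1=O_P(\sigma^2).\tag{2}$$

**Gaussian approximation for i.i.d. labels.** Komlós, Major and Tusnády (1975) couple i.i.d. uniform variables, with empirical distribution functions $F_k$, to a Brownian sheet $\mathcal B$ so that, almost surely,
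$$\sup_{k\ge1}\sup_{t\in[0,1]}\frac{|k(F_k(t)-t)-\mathcal B(t,k)+t\mathcal B(1,k)|}{\log^2(k+1)}<\infty.$$
Split $[0,1]$ into intervals of lengths $\pi_v$. For the data, this gives, uniformly in $v$,
$$n_v=n\pi_v+\sqrt{n\pi_v}\,Z_v+O_P(h^p\sqrt n+\log^2n).\tag{3}$$
By the symmetry of a bin about its centre, $h^{-p}\pi_v=f_*(x_v)+O(h^\beta)$. Taking square roots in (3) proves the first expansion.

Next let $V'_k$ be i.i.d. with law $\pi$, built from an independent copy of the same coupling. Summation by parts gives, uniformly in $v$,
$$2\sum_{k=1}^N\eta_k\frac{1\{V'_k=v\}-\pi_v}{\sqrt{\pi_v}}=\frac{\tau Z'_v+O_P(h^{p/2}+\sigma\log^2n)}{2\sqrt n}.\tag{4}$$
Here we used that $\sup_k\eta_k\log^2(k+1)$ and $\sum_k(\eta_k-\eta_{k+1})\log^2(k+1)$ are both $O(n^{-1}\log^2n)$.

**Comparison with the resampled labels.** Construct $V_k$ from $V'_k$ by maximal coupling. Given the past, the indicators $1\{V_k=v\}$ and $1\{V'_k=v\}$ then differ with probability $|q_{k-1,v}-\pi_v|$.

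Let $T$ be the first $k\ge0$ with $\max_v|\theta_{k,v}-\sqrt{\pi_v}|>n^{-1/2}\log n$. For $k<T$, both $\theta_{k,v}/\sqrt{\pi_v}$ and $q_{k,v}/\pi_v$ equal $1+O(\sigma\log n)$.

We use the inequality of Freedman (1975). A martingale started at zero, with increments bounded by $B$ and predictable variation at most $V$, ever exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2V+2Bt)\}$.

Each coordinate of (1), stopped at $T$, has $B\le C\sigma/\sqrt n$ and $V\le C/n$. By a union bound, w.h.p. no stopped coordinate moves by more than $C\sqrt{\log n/n}$. Together with (3), this shows that $T=\infty$ w.h.p.

The difference between (1) and the $k$th summand on the left of (4) is also a martingale increment. Up to time $T$ it is bounded by $C\sigma/\sqrt n$, and its conditional variance is at most $C\eta_k^2\sigma\log n$. By Freedman's inequality, the sum of these differences is $O_P(n^{-1/2}\sigma^{1/2}\log n)$ uniformly in $v$. Multiplying by $h^{-p/2}=2\sigma\sqrt n$ and using (2) and (4) proves the second expansion. ∎

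### A.2 Proof of Theorem 2

Let $\Lambda_k(v)$ be the ball of radius $k$ in $\mathbb G$. We use two facts about site percolation with a fixed parameter $q$.

**(P1)** If $q<q_c$, an open path joins $v$ to distance $k$ with probability at most $e^{-ck}$ (Menshikov, 1986; Aizenman and Barsky, 1987).

**(P2)** If $q>q_c$, there is $C_0\ge10$ such that, for large $k$, the following holds with probability at least $1-e^{-\sqrt k}$. An open path joins $\Lambda_k(v)$ to distance $10k$ from $v$, and any two open paths from $\Lambda_{2k}(v)$ to the complement of $\Lambda_{5k}(v)$ are connected by an open path in $\Lambda_{C_0k}(v)$.

Fact (P2) is classical for the nearest-neighbour lattice (Grimmett and Marstrand, 1990; Penrose and Pisztora, 1996) and for the triangular lattice (Kesten, 1982). For general $\mathbb G$ it is Proposition 1.3 of Contreras, Martineau and Tassion (2024). That proposition is written for bonds, and we use its site form, as do Contreras, Martineau and Tassion (2023). Since adding edges can only raise $m_f$, the classical case alone already gives zero coverage for every $\mathbb G$ when $p\ge3$.

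The geometric ingredient is that a path can be thickened to radius $r$ at a cost of order $r^\beta$, however large the gradient is along it.

**Lemma 1.** *For $r>0$ there is a continuous map $\phi$ with $|\phi(u)-u|\le r$ such that, whenever $\bar B(u,2r)\subset\mathcal X$,*
$$\inf_{\bar B(\phi(u),r)}g_*\ge g_*(u)-Cr^\beta,\qquad g_*(\phi(u))\ge\sup_{\bar B(u,r)}g_*-Cr^\beta.$$

*Proof.* The function $g_*$ is $\beta$-Hölder. If $\beta\le1$, take the identity. Otherwise set
$$\phi(u)=u+\frac{r\nabla g_*(u)}{\max\{|\nabla g_*(u)|,r^{\beta-1}\}}.$$
Then $\nabla g_*(u)\cdot(\phi(u)-u)\ge r|\nabla g_*(u)|-r^\beta$. Both claims follow from the first-order Taylor expansion at $u$, whose remainder on $\bar B(u,2r)$ is $O(r^\beta)$. ∎

Put $s=\sigma\sqrt{1+\tau^2}$ and $W_v=(Z_v+\tau Z'_v)/\sqrt{1+\tau^2}$. Extend $W$ to an i.i.d. standard normal array on $\mathbb Z^p$. By Theorem 1, uniformly over bins,
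$$\sqrt{f(x_v)}=g_*(x_v)+sW_v+O_P(\sigma e_n).\tag{5}$$

Fix $\varepsilon>0$ and let $k=\lceil\log^3n\rceil$. Let $r=C_1kh$, with $C_1$ so large that the bin centres indexed by $\Lambda_{C_0k}(v)$ lie within $r/2$ of $x_v$. Then $r$ is polynomially small and $r^\beta=o(\sigma)$. By a union bound, w.h.p. the following hold at every bin $v$:

- the error in (5) is at most $\varepsilon s$, and $|W_v|\le C\sqrt{\log n}$;
- the event in (P2) occurs for the sites with $W\ge\kappa-\varepsilon$;
- no path of sites with $W\ge\kappa+\varepsilon$ joins $v$ to distance $k$.

On this event, the rest of the argument is deterministic and uniform over $(x,y)\in\mathcal P_n$. Write $m_*=m_*(x,y)$. For large $n$, the margins defining $\mathcal P_n$ and Hölder continuity have three consequences. First, $|x-y|>10r$. Second, points with $g_*\ge m_*-1/(2\log n)$ are more than $10r$ from $\partial\mathcal X$. Third, both $g_*$ and $\sqrt f$ exceed $m_*+1/(2\log n)$ within distance $4r$ of $x$ and of $y$.

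**Lower bound.** Take a path $\gamma$ from $x$ to $y$ on which $g_*\ge m_*-r^\beta$. By Lemma 1, $g_*\ge m_*-Cr^\beta$ within distance $r$ of the path $\phi\circ\gamma$.

Follow $\phi\circ\gamma$ by a nearest-neighbour sequence of bins whose centres stay within $O(h)$ of it. At each of these bins, choose the path supplied by the first part of (P2). The second part connects the paths chosen at consecutive bins. We obtain a path of sites with $W\ge\kappa-\varepsilon$ that stays within $r$ of $\phi\circ\gamma$, starts within $2r$ of $x$, and ends within $2r$ of $y$. Its ends can be joined to $x$ and $y$ through the high bins around these points. Therefore
$$m_f(x,y)\ge m_*+(\kappa-2\varepsilon)s-Cr^\beta.$$

**Upper bound.** Suppose that a $\mathbb G$-path joins the bins of $x$ and $y$ and has $\sqrt f\ge m_*+(\kappa+3\varepsilon)s$ throughout. Its centres have $g_*\ge m_*-Cs\sqrt{\log n}$, so they are far from the boundary.

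From each of its sites $v$, the path continues in some direction to graph distance $k$. It therefore contains a site $w\in\Lambda_k(v)$ with $W_w<\kappa+\varepsilon$. By (5), $g_*(x_w)\ge m_*+\varepsilon s$.

Let $\gamma$ be the polygonal line through $x$, the centres of the path, and $y$. Every point of $\gamma$ is within $r$ of such a centre $x_w$. By Lemma 1,
$$g_*\ge m_*+\varepsilon s-Cr^\beta>m_*\quad\text{along }\phi\circ\gamma.$$
Join the ends of $\phi\circ\gamma$ to $x$ and $y$ by segments. The resulting path contradicts the definition of $m_*$. Hence $m_f(x,y)<m_*+(\kappa+3\varepsilon)s$.

Since $s\asymp\sigma$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.3 Proof of Theorem 3

The proof rests on the noise sensitivity of planar percolation (Benjamini, Kalai and Schramm, 1999), through the revealment method of Schramm and Steif (2010). The link between noise sensitivity and uninformative partial observations is discussed by Ahlberg (2015).

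By Theorem 2 with $\kappa=0$, it suffices to treat levels with $|\sqrt{c_n}-m_*|\le\sigma$. For a deterministic $t=t_n$ with $|t-m_*|\le2\sigma$, call $v$ *open* if $g_*(x_v)+sW_v\ge t$. Let $F_t$ indicate that an open path joins the bins of $x$ and $y$. With high probability,
$$\text{every site with }|g_*(x_v)-m_*|>\sigma\log n\text{ is open exactly when }g_*(x_v)>m_*.\tag{6}$$

Use coordinates $(u_1,u_2)$ centred at $z$, along the eigenvectors of the Hessian. As $r\to0$, the function $r^{-2}(g_*(r\,\cdot)-m_*)$ converges in $C^1$ on the unit circle to a nondegenerate indefinite quadratic form. Hence, on every small circle $|u|=r$, the function $g_*-m_*$ has four zeros. They bound two positive arcs, one in each half-plane $\{\pm u_1>0\}$, and two negative arcs. Moreover,
$$|g_*(u)-m_*|\ge cr\operatorname{dist}(u,\text{the four zeros}).\tag{7}$$

Put $\xi=(\log n)^{-1/2}$ and $\rho=\xi\sigma/h$. Since $1/6<a<1/4$, the quantities $\rho$, $h/\rho$ and $\sigma/\rho^2$ are polynomially small. Let $Q$ be a lattice square of side $3\rho+O(h)$ around $z$. On $Q$, the function $g_*$ varies by $O(\xi\sigma)$ across a bin.

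**Step 1: localization.** Choose at least $c\rho/h$ disjoint lattice circuits, each following a circle of radius between $\rho/2$ and $\rho$ to within $O(h)$. Split each circuit into four arcs at the sites nearest the four zeros. Call it *clean* if its positive arcs are open and its negative arcs are closed.

By (7), a site at distance about $jh$ from the zeros has the required state with probability at least $\Phi(c\xi j-C)$. There are $O(1)$ such sites for each $j\ge0$. A circuit is therefore clean with probability at least $e^{-C/\xi}=n^{-o(1)}$. The circuits are independent and polynomially many, so w.h.p. one of them is clean.

Let $U$ be independent and uniform on $[-c\rho,c\rho]$, with $c$ small. Let $a_\pm$ be the sites nearest $(\pm\rho/4,U)$, and let $F_t^U$ indicate that an open path in $Q$ joins them. We claim that
$$\mathbb P(F_t\ne F_t^U)\to0.\tag{8}$$

Fix a small $\rho_0$. By (6), all sites in the two cones $\{\rho/8\le|u_1|\le\rho_0,\ |u_2|\le8c|u_1|\}$ are open. By Definition 2(i) and (6), $a_-$ is joined to $x$ and $a_+$ to $y$. Thus $F_t^U\le F_t$.

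Conversely, by Definition 2(ii), an open path from $x$ to $y$ has a subpath crossing $\bar B(z,\rho_0)$ from one half-plane to the other. By (6), this subpath can meet the axis $u_1=0$ only within $O(\sqrt{\sigma\log n})=o(\rho)$ of $z$. As the lattice is planar, one of its excursions inside the clean circuit joins the two open arcs. The cones join these arcs to $a_-$ and $a_+$ within $Q$. This proves (8).

**Step 2: an algorithm that rarely reads any given site.** Read the sites of a lattice path following the segment from $a_-$ to $a_+$. Follow every open–closed interface that crosses this path, in both directions, until it closes up or reaches $\partial Q$. Two open sites of the triangulated square $Q$ are connected exactly when no interface separates them. Any separating interface crosses our path, so the algorithm determines $F_t^U$.

Let $J$ be the set of sites read, and put $\delta_n=\max_v\mathbb P(v\in J)$. Fix an integer $\ell$. A given site is within graph distance $\ell$ of the initial path with probability $O(\ell h/\rho)$. Otherwise, it is read only if both an open path and a closed path join its neighbourhood to distance $\ell-2$.

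On a ball of radius $\ell$, the probabilities of being open differ by $O(\ell\xi)$. So one of the two states has probability at most $1/2+o(1)$ throughout the ball. It follows that $\limsup_n\delta_n$ is at most the probability, at $q=1/2$, that an open path joins $\Lambda_1(0)$ to distance $\ell-2$. There is no infinite component at $q=1/2$ (Kesten, 1982). Letting $\ell\to\infty$ gives $\delta_n\to0$.

**Step 3: the variance.** We repeat the Schramm–Steif argument, since our product measure is inhomogeneous. Let $\chi_v$ be the standardized indicator that $v$ is open. Expand $F_t=\sum_A\hat F(A)\prod_{v\in A}\chi_v$, and let $H_k$ be the part with $|A|=k$, for $k\ge1$.

Let $\mathcal A$ be generated by $U$ and everything the algorithm reads. Given $\mathcal A$, the unread sites keep their product law. Hence
$$\mathbb E[H_k^2\mid\mathcal A]\ge\mathbb E[H_k\mid\mathcal A]^2+\sum_{|A|=k,\ A\cap J=\emptyset}\hat F(A)^2.$$
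Taking expectations gives $\|\mathbb E[H_k\mid\mathcal A]\|_2^2\le k\delta_n\|H_k\|_2^2$. Since $\|H_k\|_2^2=\mathbb E[F_tH_k]$ and $F_t^U$ is $\mathcal A$-measurable,
$$\|H_k\|_2\le\sqrt{k\delta_n}+\mathbb P(F_t\ne F_t^U)^{1/2}\to0.$$

The variables $\mathbb E[\chi_v\mid Z_v]$ are independent and centred. The correlation of $W_v$ with $Z_v$ is $(1+\tau^2)^{-1/2}$, so the Hermite expansion bounds their variances by $(1+\tau^2)^{-1}$. As $\tau\to4\eta_0>0$,
$$\operatorname{Var}\big(\mathbb E[F_t\mid Z]\big)\le\sum_{k\ge1}(1+\tau^2)^{-k}\|H_k\|_2^2\to0.$$
Because $Z'$ is independent of $(X_{1:n},Z)$, it follows that
$$\operatorname{Var}\big(\mathbb E[F_t\mid X_{1:n}]\big)\to0.\tag{9}$$

**Step 4: return to the MPD.** Let $I$ be the set of sites of $Q$ with $|g_*(x_v)-m_*|\le\sigma\log n$. Their bins lie in $\{|g_*-m_*|\le2\sigma\log n\}$. Integrating (7) over the radius gives $|I|\le C\sigma h^{-2}\log^2n$.

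Take $t=\sqrt{c_n}$ and $\epsilon=\sigma e_n\log n$. By (6) and (8), the indicators $F_{t\pm\epsilon}$ agree w.h.p. with one and the same function of $U$ and the vector $(g_*(x_v)+sW_v-t\mp\epsilon)_{v\in I}$. The total variation distance between these two Gaussian vectors is at most
$$\frac{C\epsilon\sqrt{|I|}}{s}\le C\Big(\frac h{\sqrt\sigma}+\sqrt\sigma+\frac{\sigma\log n}h\Big)\log^2n\to0.$$
By monotonicity in the level, $F_{t-\epsilon}=F_t=F_{t+\epsilon}$ w.h.p. On the other hand, (5) gives, w.h.p.,
$$F_{t+\epsilon}\le1\{m_f>t\}\le1\{m_f\ge t\}\le F_{t-\epsilon}.$$
All these indicators therefore agree w.h.p. Together with (9), this proves both claims. ∎

### A.4 Proof of Theorem 4

In this proof, put
$$s=\sqrt{2/(nb^p)},\qquad R=\sqrt s/b,\qquad \delta=\frac{s}{R\log n}.$$
The conditions on $a$ say that $1/R$ and $sR^{p+1}$ are polynomially small.

**Step 1: Gaussian approximation.** We show that, uniformly on compact subsets of $(0,1)^p$,
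$$f(u)=f_*(u)+s\,g_*(u)\,G(u/b)+o_P(\delta),\tag{10}$$
where $G$ is the convolution of $K$ with white noise on $\mathbb R^p$.

Let $\nu$ be the measure with mass $E_i/n$ at each $X_i$, minus the law of $X_1$. Then $f=f_*+K_b*\nu+O_P(b^2+n^{-1/2})$.

Introduce auxiliary bins of side $h\asymp b/(Rn^{\varepsilon})$, with $\varepsilon>0$ small. Given the data, the sums $\Gamma_v$ of the $E_i$ over the bins are independent $\mathrm{Gamma}(n_v)$ variables. Quantile coupling (Komlós, Major and Tusnády, 1975) gives $\Gamma_v=n_v+\sqrt{n_v}Z'_v+O_P(\log n)$ uniformly in $v$. Combined with (3), this yields
$$\nu(B_v)=\sqrt{\pi_v/n}\,(Z_v+Z'_v)+O_P\big(h^pn^{-1/2}+n^{-1}\log^2n\big).$$
Choose a white noise $\mathcal W$ with $\mathcal W(B_v)=h^{p/2}(Z_v+Z'_v)/\sqrt2$, and set $G(u/b)=b^{p/2}(K_b*\mathcal W)(u)$.

Replacing the kernel by its values at the bin centres changes $K_b*\nu$ by $O_P(s(h/b)\sqrt{\log n})$, by Bernstein's inequality. Substituting the expansion of $\nu(B_v)$ costs $O_P(n^{-1/2}+\log^2n/(nh^p))$. The resulting Gaussian sum differs from $s\,g_*(u)G(u/b)$ by a centred Gaussian field with standard deviation $O(s(h/b+b))$. All these fields have polynomially bounded Lipschitz constants w.h.p., so union bounds over a fine net make the estimates uniform. The total error is
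$$s\cdot O_P\Big(R^{-2}+(h/b+b)\sqrt{\log n}+s(b/h)^p\log^2n\Big).$$
For small $\varepsilon$ this is $o_P(\delta)$, which proves (10). Also, $\sup_{u\in\mathcal X}|G(u/b)|=O_P(\sqrt{\log n})$.

**Step 2: each plane is crossed with probability at least $1/2-o(1)$.** We combine planar duality with the room given by a third dimension. Duminil-Copin et al. (2023) exploit the same two ingredients for nodal sets of Gaussian fields.

Use eigenvector coordinates $(u_1,u_2,w)$ centred at $z$, with $w\in\mathbb R^{p-2}$. Since $\lambda_1>|\lambda_2|$, there are $\alpha,\alpha'>0$ such that, near $z$,
$$f_*\ge S_*+\alpha(u_1^2-u_2^2)+\alpha'(u_1^2+u_2^2)-C|w|^2.\tag{11}$$
Put $\rho=\sqrt{s\log n}$ and fix an integer $M$. For $j=1,\ldots,M$, define
$$\Delta_j=\{u_1^2+u_2^2\le\rho^2,\ w=(3jb,0,\ldots,0)\},\qquad \psi=\alpha(u_1^2-u_2^2)+s\,m_*G(\cdot/b).$$
Let $A_j(t)$ be the event that a path in $\Delta_j\cap\{\psi>t\}$ joins the boundary arcs $\{u_1\le-|u_2|\}$ and $\{u_1\ge|u_2|\}$.

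The open sets $\{\psi>-\delta\}$ and $\{\psi<\delta\}$ cover the disc. So either $A_j(-\delta)$ occurs, or $\{\psi<\delta\}$ joins the other two arcs. Since $G$ is isotropic and symmetric, a quarter turn of the disc maps $\psi$ to a field with the law of $-\psi$. The two events are thus equally likely, and $\mathbb P(A_j(-\delta))\ge1/2$.

Now add the constant drift $2\delta/(sm_*)$ to the white noise defining $G$, on the unit neighbourhood of $\Delta_j/b$. This raises $\psi$ by $2\delta$ on $\Delta_j$. The neighbourhood has volume $O(\rho^2/b^2)$. By the Cameron–Martin formula, the law changes in total variation by at most $C\delta\rho/(sb)=C/\sqrt{\log n}$. Therefore
$$\mathbb P(A_j(\delta))\ge1/2-o(1).$$

**Step 3: many planes.** The discs are at least $3b$ apart, so the events $A_j(\delta)$ are independent. At least one occurs with probability at least $1-2^{-M}-o(1)$.

On the discs, $g_*=m_*+O(\rho^2)$, and both $b^2$ and $s\rho^2\sqrt{\log n}$ are $o(\delta)$. By (10) and (11), w.h.p. $f\ge S_*+\delta/2$ along any crossing that realizes $A_j(\delta)$.

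From each end of the crossing, move outward parallel to the first axis until $|u_1|=\rho_0$, a small constant. On these segments, (11) gives $f_*\ge S_*+\alpha's\log n-O(b^2)$, whereas $f-f_*=O_P(s\sqrt{\log n})$. Hence $f>S_*$ on them w.h.p.

The segments end within $o(1)$ of $z\pm\rho_0e$. By Definition 2(i) and (10), w.h.p. their ends are joined to $x$ and $y$ within $\{f>S_*\}$. Thus $\liminf_n\mathbb P(S_f>S_*)\ge1-2^{-M}$. Letting $M\to\infty$ completes the proof. ∎
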